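\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\rm(\roman{enumi})}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\B}{\mathbb B}
\newcommand{\ang}[1]{\langle #1\rangle}

\title{Uniform Sequential Extremal Principle and the Radius of\\
Necessary Conditions for Minimizing Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Extremality and stationarity of a collection of sets at an unbounded sequence can be destroyed by perturbations of the sets that vanish at infinity. We ask which collections remain approximately stationary under all such perturbations. In a superreflexive space, these are exactly the collections for which the Fr\'echet normals in the sequential extremal principle can be chosen to satisfy their defining inequalities on balls of a common radius. This criterion fails in every other Banach space. For the multiplier rule along minimizing sequences of Lipschitz problems, we find the best common radius: in every Banach space of dimension at least two, it is given, up to absolute constants, by the best modulus of convexity of the dual under renormings of distortion at most two.
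\end{abstract}

\noindent\textbf{AMS classification:} 49J52; 49J53; 46B03; 46B20; 90C46

\section{Introduction}

The \emph{extremal principle} \cite{KM,MS} and the closely related \emph{fuzzy sum rule} \cite{Fab} describe extremal configurations in terms of Fr\'echet normals and subgradients. Each of them characterizes Asplund spaces. Cuong and Kruger \cite{CK} have recently put sequences in place of the extremal point, which makes the principle applicable to sets that approach each other only at infinity.

Below, $\Omega_1,\ldots,\Omega_n$ $(n\ge2)$ are nonempty closed subsets of a real Banach space $X\ne\{0\}$. We recall two notions and a result from \cite[Definition~2.1 and Corollary~3.7]{CK}, using the maximum norm on $X^n$.

\begin{definition}[Sequential extremality and approximate stationarity]\label{D1.1}
The collection $\{\Omega_1,\ldots,\Omega_n\}$ is
\begin{enumerate}
\item approximately stationary at $\{x^k\}\subset X$ if every $\eps>0$ admits a $k>\eps^{-1}$, a $\rho\in(0,\eps)$, and points $x_i\in\Omega_i\cap B_\eps(x^k)$, $a_i\in\eps\rho\B$ $(i=1,\ldots,n)$ with
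\begin{equation}\label{empty}
\bigcap_{i=1}^n(\Omega_i-x_i-a_i)\cap(\rho\B)=\emptyset;
\end{equation}
\item extremal at sequences $\{x_i^k\}\subset\Omega_i$ satisfying $\max_{i,j}\|x_i^k-x_j^k\|\to0$ if, for some fixed $\rho\in(0,+\infty]$, every $\eps>0$ admits a $k>\eps^{-1}$ and $a_i\in\eps\B$ for which \eqref{empty} holds with $x_i:=x_i^k$.
\end{enumerate}
\end{definition}

Property (ii) implies property (i) at $\{x_1^k\}$.

\begin{theorem}[Sequential extended extremal principle]\label{T1.2}
In an Asplund space, approximate stationarity of $\{\Omega_1,\ldots,\Omega_n\}$ at $\{x^k\}$ is equivalent to the following: every $\eps>0$ admits a $k>\eps^{-1}$, points $x_i\in\Omega_i\cap B_\eps(x^k)$ and Fr\'echet normals $x_i^*\in N^F_{\Omega_i}(x_i)$ $(i=1,\ldots,n)$ with
\begin{equation}\label{sep}
\Big\|\sum_{i=1}^nx_i^*\Big\|<\eps,\qquad\sum_{i=1}^n\|x_i^*\|=1.
\end{equation}
\end{theorem}

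When $\|x^k\|\to+\infty$, one might expect these properties to depend only on the asymptotic shape of the sets. They do not.

\begin{example}\label{E1.3}
Let $X:=\R$, $x^k:=\ln k$ and $\Omega:=\{x^k\mid k\in\N\}$. Since $\Omega-\Omega$ is countable, $\Omega$ misses arbitrarily small translates of itself. Hence, the pair $\{\Omega,\Omega\}$ is extremal at $\{x^k\}$, $\{x^k\}$, even with $\rho=+\infty$. On the other hand, $d(x,\Omega)\to0$ as $x\to+\infty$, so that $\Omega$ is indistinguishable from $\R_+$ at infinity. The pair $\{\R_+,\R_+\}$ is not approximately stationary at $\{x^k\}$.
\end{example}

The dual conditions in this example hold for a trivial reason. Every number is a Fr\'echet normal to $\Omega$ at $x^k$, but it describes $\Omega$ only within a distance of about $1/k$. Thus, the radius $\rho$, which is fixed along the sequence in Definition~\ref{D1.1}\,(ii), has no counterpart in Theorem~\ref{T1.2}. This raises two questions. \emph{Which collections stay approximately stationary under all perturbations vanishing at infinity? When can the radius on which the dual conditions hold be kept fixed along the sequence, and how large can it be?}

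We show that stationarity survives all such perturbations if and only if the radius can be kept fixed, and that this equivalence characterizes superreflexive spaces (Theorems~\ref{T3.3} and~\ref{T4.6}). For minimizing sequences of a Lipschitz function on a closed set, we determine the optimal radius $R_X(\eps,\eps)$ in the multiplier rule with tolerance $\eps$. By Theorem~\ref{T5.2}, if $\dim X\ge2$ and $\eps\le10^{-4}$, then
\begin{equation}\label{main}
\Delta_X(10^{-3}\eps)\le R_X(\eps,\eps)\le\Delta_X(10^4\eps),
\end{equation}
where $\Delta_X$ is the best modulus of convexity of $X^*$ defined in \eqref{Delta}. The radius is of order $\eps^2$ in Hilbert spaces, of order $\eps^{\max\{2,p/(p-1)\}}$ in $L_p$, and zero if $X$ is not superreflexive. In particular, it can be zero in a reflexive space, although the Fr\'echet-type conditions of \cite{CK} hold there.

The sequential model is refined in \cite{CKT}. The stability established there concerns perturbations of the sequences, with the sets fixed, and the normals carry no radius. The closest predecessor of our results is the theorem of Bates, Johnson, Lindenstrauss, Preiss and Schechtman \cite[Proposition~2.4]{BJLPS}: real Lipschitz functions on the unit ball of $X$ are nearly affine on sub-balls of a definite size if and only if $X$ is superreflexive. That theorem involves neither sets nor constraints, and the radius produced by its proof is exponentially small in $1/\eps$ even in a Hilbert space. Its converse part uses norms that are rough at a given scale, in the spirit of \cite{LW}, and our counterexamples borrow this idea. For \eqref{main}, roughness is needed at exactly the scales at which smoothness fails. We obtain it by an iteration modelled on the martingale approach to renorming \cite{Pis}. The lower estimate in \eqref{main} is a single-scale version of the usual decoupling proof of the fuzzy sum rule; cf.\ \cite{BP,BZ}. Optimal moduli of convexity under renorming are studied in \cite{Raja}.

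Section~\ref{S2} introduces the stable and uniform properties, and Section~\ref{S3} proves their equivalence in superreflexive spaces. Section~\ref{S4} contains the alternative between smoothness and roughness, and shows that superreflexivity is necessary. Minimizing sequences are treated in Section~\ref{S5}. Section~\ref{S6} closes the paper with some open questions.

\subsubsection*{Preliminaries}

Open and closed balls are denoted by $B_r(x)$ and $\overline B_r(x)$, and the corresponding unit balls by $\B$ and $\overline\B$. The supremum of an empty set of positive numbers is taken to be $0$.

\paragraph{Normals and subgradients with a radius.}
Let $f:X\to\R\cup\{+\infty\}$ be finite at $x$. The Fr\'echet subdifferential $\partial^Ff(x)$ consists of those $x^*\in X^*$ for which every $\eps>0$ admits an $r>0$ with
\begin{equation}\label{rad}
f(x+h)\ge f(x)+\ang{x^*,h}-\eps\|h\|\quad\text{whenever }\|h\|\le r.
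\end{equation}
For given $\eps,r>0$, we set
\[
\partial^{\eps,r}f(x):=\{x^*\in\partial^Ff(x)\mid\eqref{rad}\text{ holds}\}.
\]
If $f$ is the indicator function of a set $\Omega$, we write $N^F_\Omega(x)$ and $N^{\eps,r}_\Omega(x)$. In this case, \eqref{rad} reads $\ang{x^*,u-x}\le\eps\|u-x\|$ for all $u\in\Omega\cap\overline B_r(x)$. These sets grow when $\eps$ increases or $r$ decreases.

For a continuous convex $U:X\to\R$ and $\tau>0$, put
\[
D_\tau U(x):=\sup_{\|h\|\le\tau}\big(U(x+h)+U(x-h)-2U(x)\big).
\]
The subgradient inequality at $x-h$ gives
\begin{equation}\label{upper}
U(x+h)\le U(x)+\ang{u^*,h}+D_\tau U(x)\quad\text{for }u^*\in\partial U(x),\ \|h\|\le\tau.
\end{equation}

\paragraph{Geometry of norms.}
For an equivalent norm $|\cdot|$ on $X$, its modulus of smoothness and the modulus of convexity of its dual norm are
\begin{align*}
\varrho(\tau)&:=\sup\{(|x+h|+|x-h|)/2-1\mid |x|=1,\ |h|\le\tau\},\\
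\delta^*(\eps)&:=\inf\{1-|x^*+y^*|/2\mid |x^*|=|y^*|=1,\ |x^*-y^*|\ge\eps\}.
\end{align*}
The quotient $\varrho(\tau)/\tau$ is nondecreasing. If $\dim X\ge2$, then so is $\delta^*(\eps)/\eps$, and
\begin{equation}\label{Lin}
\delta^*(\eps)\le\eps^2/4,\qquad\varrho(\tau)=\sup_{0\le\eps\le2}\big(\tau\eps/2-\delta^*(\eps)\big);
\end{equation}
see \cite[Section~1.e]{LT}. We call $|\cdot|$ \emph{admissible} if $\|\cdot\|\le|\cdot|\le2\|\cdot\|$, and define
\begin{equation}\label{Delta}
\Delta_X(\eps):=\sup\{\delta^*(\eps)\mid|\cdot|\text{ is admissible}\}.
\end{equation}

By the theorems of James and Enflo (see \cite{Jam,Enf} and \cite[Chapter~IV]{DGZ}), superreflexivity of $X$ is equivalent to each of the following: some equivalent norm has $\delta^*(1)>0$; some equivalent norm is \emph{uniformly smooth}, i.e., $\varrho(\tau)/\tau\to0$ as $\tau\downarrow0$, or equivalently, $\delta^*(\eps)>0$ for all $\eps>0$. The uniformly smooth norm can be made admissible: pass to the dual norm $(\|\cdot\|^2+c|\cdot|^2)^{1/2}$ with a small $c>0$ and rescale. Its square is Fr\'echet differentiable on $X$. Superreflexive spaces are reflexive, hence Asplund.

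\paragraph{Variational principle.}
We use Stegall's theorem \cite{Ste} (see also \cite[Section~6.3]{BZ}) in the following form. If $C$ is a closed ball in a reflexive space and $g:C\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and bounded below, then $g-p$ attains its minimum on $C$ for some $p\in X^*$ of arbitrarily small norm.

\section{Stable stationarity and uniform separation}\label{S2}

This section makes the two questions precise. We call nonempty sets $\Omega,\Omega'\subset X$ \emph{asymptotic} if $d(x,\Omega)+d(x,\Omega')\to0$ as $\|x\|\to+\infty$, $x\in\Omega\cup\Omega'$.

\begin{definition}[Stable stationarity and uniform separation]\label{D2.1}
Let $\|x^k\|\to+\infty$. The collection $\{\Omega_1,\ldots,\Omega_n\}$ is
\begin{enumerate}
\item \emph{stably stationary} at $\{x^k\}$ if $\{\Omega_1',\ldots,\Omega_n'\}$ is approximately stationary at $\{x^k\}$ whenever each $\Omega_i'$ is closed and asymptotic to $\Omega_i$;
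\item \emph{uniformly separated} at $\{x^k\}$ if, for every $\eps>0$, there is an $r>0$ such that infinitely many $k$ satisfy the condition
\begin{equation}\label{US}
\text{\eqref{sep} holds for some }x_i\in\Omega_i\cap B_\eps(x^k),\ x_i^*\in N^{\eps,r}_{\Omega_i}(x_i)\quad(i=1,\ldots,n).
\end{equation}
\end{enumerate}
\end{definition}

\begin{remark}\label{R2.2}
\begin{enumerate}
\item If $r$ is allowed to depend on $k$, property (ii) turns into the dual condition of Theorem~\ref{T1.2}. For convex sets there is no difference, because $N^{\eps,r}_\Omega=N^F_\Omega$.
\item Both properties are invariant under equivalent renormings of $X$. A renorming changes $\eps$, $\rho$, $r$ and the normalization in \eqref{sep} only by bounded factors.
\end{enumerate}
\end{remark}

One implication between the properties needs no assumptions on the space.

\begin{proposition}[Sufficiency of uniform separation]\label{P2.3}
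Let $\|x^k\|\to+\infty$. If $\{\Omega_1,\ldots,\Omega_n\}$ is uniformly separated at $\{x^k\}$, then it is stably stationary at $\{x^k\}$.
\end{proposition}

\begin{proof}
Let $\Omega_i'$ be asymptotic to $\Omega_i$ $(i=1,\ldots,n)$, and $\eps\in(0,1)$. Set $\sigma:=\eps/(24n)$, take an $r\in(0,\sigma)$ corresponding to $\sigma$ in Definition~\ref{D2.1}\,(ii), and set $\rho:=r/4$, $\beta:=\sigma\rho$. Choose a $k>\eps^{-1}$ and $x_i$, $x_i^*$ satisfying \eqref{US} with $\sigma$ in place of $\eps$. We can take $k$ so large that every point of $(\Omega_i\cup\Omega_i')\cap B_1(x^k)$ is at distance less than $\beta$ from both $\Omega_i$ and $\Omega_i'$. Pick $x_i'\in\Omega_i'\cap B_\beta(x_i)\subset B_\eps(x^k)$ and $a_i\in X$ with $\|a_i\|=\eps\rho/2$ and $\ang{x_i^*,a_i}\ge\eps\rho\|x_i^*\|/4$.

Suppose that $x_i'+a_i+z\in\Omega_i'$ for some $z\in\rho\B$ and all $i$. These points lie in $B_1(x^k)$, so there are $u_i\in\Omega_i$ with $\|u_i-x_i-a_i-z\|\le2\beta$. Then $\|u_i-x_i\|\le r$, and consequently,
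\[
\ang{x_i^*,a_i+z}\le\sigma r+2\beta\|x_i^*\|\quad(i=1,\ldots,n).
\]
Summation gives $\eps\rho/4-\sigma\rho\le(4n+2)\sigma\rho$, contrary to the choice of $\sigma$. Hence, \eqref{empty} holds for the sets $\Omega_i'$ and the points $x_i'$.
\end{proof}

\section{Uniform sequential extremal principle}\label{S3}

To reverse Proposition~\ref{P2.3}, we apply Theorem~\ref{T1.2} to enlargements of the sets and carry the normals back to the original sets. Two lemmas are needed. The first one converts an approximate affine minorant into a Fr\'echet subgradient with a comparable radius.

\begin{lemma}[From minorants to subgradients]\label{L3.1}
Let $X$ be superreflexive, $f:X\to\R\cup\{+\infty\}$ be lower semicontinuous and finite at $x$, $x^*\in X^*$, and $\sigma,r>0$. Suppose that
\[
f(x+h)\ge f(x)+\ang{x^*,h}-\sigma r\quad\text{whenever }\|h\|\le r.
\]
Then there are a $z\in B_{r/2}(x)$ and a $z^*\in\partial^{48\sigma,r/2}f(z)$ with $\|z^*-x^*\|\le17\sigma$.
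\end{lemma}

\begin{proof}
Take an admissible uniformly smooth norm $|\cdot|$, and set $Q(u):=8\sigma|u-x|^2/r$. By Stegall's theorem, for some $p\in X^*$ with $\|p\|<\sigma$, the function $f-x^*-p+Q$ attains its minimum over $\overline B_r(x)$ at a point $z$. Comparing the values at $z$ and $x$, we get $Q(z)<2\sigma r$, i.e., $|z-x|<r/2$. Hence, $\|Q'(z)\|\le16\sigma$, and $z^*:=x^*+p-Q'(z)$ satisfies $\|z^*-x^*\|\le17\sigma$. If $\|h\|\le r/2$, then $z+h\in\overline B_r(x)$, and
\[
f(z+h)-f(z)-\ang{z^*,h}\ge-\big[Q(z+h)-Q(z)-\ang{Q'(z),h}\big].
\]
The expression in the brackets is $o(\|h\|)$, and does not exceed
\[
(8\sigma/r)\,|h|\,(2|z-x|+|h|)+16\sigma\|h\|\le48\sigma\|h\|.\qedhere
\]
\end{proof}

The second lemma shows that a Fr\'echet normal to an enlargement, however small its own radius, describes the original set on a ball whose radius is proportional to the width of the enlargement.

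\begin{lemma}[Normals to enlargements]\label{L3.2}
Let $\sigma\in(0,1/8]$, $\tau\in(0,1]$, and let the modulus of smoothness of $\|\cdot\|$ satisfy $2\varrho(\tau)\le\sigma\tau$. Given a nonempty $\Omega\subset X$ and a $\sigma$-Lipschitz function $\theta:X\to\R_+$, set $\Omega':=\{y\in X\mid d(y,\Omega)\le\theta(y)\}$. If $y\in\Omega'$, $t:=\theta(y)>0$, $y^*\in N^F_{\Omega'}(y)$ and $\|y^*\|\le1$, then there is an $x\in\Omega\cap\overline B_{2t}(y)$ such that
\[
\ang{y^*,u-x}\le10\sigma\tau t\quad\text{for all }u\in\Omega\cap\overline B_{\tau t}(x).
\]
\end{lemma}

\begin{proof}
The case $y^*=0$ is trivial. Otherwise, $y$ is not an interior point of $\Omega'$, and so $d(y,\Omega)=t$. Choose a $\lambda\in(0,\tau t]$ with $y^*\in N^{\sigma,\lambda}_{\Omega'}(y)$, and then an $x\in\Omega$ such that $z:=y-x$ satisfies $t\le\|z\|\le t+\sigma\lambda$. Let $\|z^*\|=1$ and $\ang{z^*,z}=\|z\|$. If $\|h\|\le\tau t$, then $2\|z\|\varrho(\|h\|/\|z\|)\le\sigma\|h\|$, and \eqref{upper} yields
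\begin{equation}\label{L3.2-1}
\|z+h\|\le t+\sigma\lambda+\ang{z^*,h}+\sigma\|h\|.
\end{equation}

Let $\|v\|\le1$ and $\ang{z^*,v}\le-3\sigma$. By \eqref{L3.2-1},
$d(y+\lambda v,\Omega)\le t-\sigma\lambda\le\theta(y+\lambda v)$,
i.e., $y+\lambda v\in\Omega'$. The choice of $\lambda$ now gives the implication
\begin{equation}\label{L3.2-2}
\|v\|\le1,\ \ang{z^*,v}\le-3\sigma\quad\Longrightarrow\quad\ang{y^*,v}\le\sigma.
\end{equation}

Let $u\in\Omega\cap\overline B_{\tau t}(x)$. Since $\|y-u\|\ge t$, inequality \eqref{L3.2-1} with $h:=x-u$ implies $\ang{z^*,u-x}\le2\sigma\tau t$. Therefore, \eqref{L3.2-2} applies to
\[
v:=\frac{u-x}{2\tau t}-4\sigma\frac z{\|z\|},
\]
and we obtain $\ang{y^*,u-x}\le2\tau t(\sigma+4\sigma)$.
\end{proof}

\begin{theorem}[Uniform sequential extremal principle]\label{T3.3}
Let $X$ be superreflexive and $\|x^k\|\to+\infty$. The collection $\{\Omega_1,\ldots,\Omega_n\}$ is stably stationary at $\{x^k\}$ if and only if it is uniformly separated at $\{x^k\}$.
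\end{theorem}

\begin{proof}
The ``if'' part is Proposition~\ref{P2.3}. By Remark~\ref{R2.2}\,(ii), we may assume that $\|\cdot\|$ is uniformly smooth. Suppose that the collection is stably stationary but not uniformly separated. Then there is an $\eps\in(0,1)$ such that, for each $r>0$, only finitely many $k$ satisfy \eqref{US}. Hence, there are numbers $r_k\in(0,1]$, tending to $0$ sufficiently slowly, such that \eqref{US} with $r:=r_k$ fails for all large $k$.

Set $\sigma:=\eps/(500n)$, choose a $\tau\in(0,1]$ with $2\varrho(\tau)\le\sigma\tau$, and define
\[
\theta(y):=\sup_{k\in\N}\max\big\{\sqrt{r_k}-\sigma d(y,B_1(x^k)),\,0\big\}.
\]
This function is $\sigma$-Lipschitz, and $\theta\ge\sqrt{r_k}$ on $B_1(x^k)$. The $k$th function under the supremum has bounded support and does not exceed $\sqrt{r_k}$, so $\theta(y)\to0$ as $\|y\|\to+\infty$. Thus, the closed sets $\Omega_i':=\{y\mid d(y,\Omega_i)\le\theta(y)\}$ are asymptotic to $\Omega_i$, and form an approximately stationary collection at $\{x^k\}$.

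Choose a $\gamma\in(0,\sigma)$ such that, for all $k>\gamma^{-1}$, condition \eqref{US} fails with $r:=r_k$, $\tau\sqrt{r_k}/2\ge r_k$, and $\theta<\eps/4$ on $B_1(x^k)$. Theorem~\ref{T1.2} provides a $k>\gamma^{-1}$, $y_i\in\Omega_i'\cap B_\gamma(x^k)$ and $y_i^*\in N^F_{\Omega_i'}(y_i)$ with $\|\sum_iy_i^*\|<\gamma$ and $\sum_i\|y_i^*\|=1$. Let $t_i:=\theta(y_i)\in[\sqrt{r_k},\eps/4)$. Apply Lemma~\ref{L3.2}, and then Lemma~\ref{L3.1} to the indicator function of $\Omega_i$, with $10\sigma$ and $\tau t_i$ in place of $\sigma$ and $r$. As $\tau t_i/2\ge r_k$, we get $x_i\in\Omega_i$ and $z_i^*\in N^{480\sigma,r_k}_{\Omega_i}(x_i)$ such that
\[
\|x_i-x^k\|\le3t_i+\gamma<\eps,\qquad\|z_i^*-y_i^*\|\le170\sigma.
\]
Then $S:=\sum_i\|z_i^*\|\ge1-170n\sigma>1/2$. Since $960\sigma\le\eps$, the vectors $x_i^*:=z_i^*/S$ belong to $N^{\eps,r_k}_{\Omega_i}(x_i)$. Moreover, $\sum_i\|x_i^*\|=1$ and $\|\sum_ix_i^*\|\le2(\gamma+170n\sigma)<\eps$. So \eqref{US} holds with $r:=r_k$, a contradiction.
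\end{proof}

\begin{remark}
The absence of approximate stationarity is called \emph{transversality} in \cite{CK}. The proof shows that, in a superreflexive space, a collection that is not uniformly separated can be made transversal by merely enlarging the sets, with the width of the enlargement vanishing at infinity.
\end{remark}

\section{Smoothness and roughness at a given scale}\label{S4}

In this section, we locate the scale at which convex functions on $X$ can no longer be kept smooth, and construct functions that are rough just above this scale. An \emph{approximate norm} on $X$ is an even convex $1$-Lipschitz function $U$ with $U\ge\|\cdot\|$ and $U(0)\le1$.

\begin{definition}[Smoothness scale]\label{D4.1}
For $\eps\in(0,1)$, let $\tau_X(\eps)$ be the supremum of all $\tau>0$ such that $D_\tau U\le\eps\tau$ on $X$ for some approximate norm $U$.
\end{definition}

Since $D_\tau U(0)\ge2\tau-2$, we always have $\tau_X(\eps)\le2$.

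\begin{lemma}[Smooth or rough]\label{L4.2}
Let $\eps\in(0,1)$ and $\tau>\tau_X(\eps)$. There is a convex $1$-Lipschitz function $V:X\to\R_+$ such that $V(0)=0$ and $D_\tau V(x)\ge\eps\tau$ for all $x\in\overline\B$.
\end{lemma}

\begin{proof}
Set $U_0:=\|\cdot\|$ and
\begin{equation}\label{iter}
U_{j+1}(x):=\max\Big\{\|x\|,\ \sup_{\|h\|\le\tau}\frac{U_j(x+h)+U_j(x-h)-\eps\tau}2\Big\}.
\end{equation}
By induction, each $U_j$ is even, convex and $1$-Lipschitz, and $U_{j+1}\ge U_j$. If $U_j(0)\le1$ for all $j$, then $U:=\lim_jU_j$ is an approximate norm, and \eqref{iter} gives $D_\tau U\le\eps\tau$. This contradicts $\tau>\tau_X(\eps)$.

Hence, $U_{j+1}(0)>1$ for some $j$. An even convex function is minimal at $0$, so $U_{j+1}(x)>\|x\|$ for all $x\in\overline\B$. At such points, the maximum in \eqref{iter} equals its second term. Since $U_j\le U_{j+1}$, it follows that $D_\tau U_{j+1}(x)\ge\eps\tau$. Take $V:=U_{j+1}-U_{j+1}(0)$.
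\end{proof}

For the rest of the section, let $\dim X\ge2$. Fix $e\in X$ and $e^*\in X^*$ with $\|e\|=\|e^*\|=\ang{e^*,e}=1$, and set
\begin{equation}\label{YP}
Y:=\ker e^*,\qquad Px:=x-\ang{e^*,x}e.
\end{equation}
Then $P$ is a projection onto $Y$, and $\|P\|\le2$.

\begin{lemma}\label{L4.3}
\begin{enumerate}
\item Let $\eps\in(0,1)$ and $a,\tau>0$. If a continuous even convex function $F\ge\|\cdot\|$ satisfies $F(0)\le a$ and $D_\tau F\le\eps\tau$ on $X$, then $\tau_X(\eps)\ge\tau/a$.
\item $\tau_Y(\eps)\le4\tau_X(4\eps)$ for all $\eps\in(0,1/4)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The function $G(x):=\inf_{y\in X}(F(x-y)+\|y\|)$ is even, convex and $1$-Lipschitz, and $\|\cdot\|\le G\le F$. If $\|h\|\le\tau$, then $G(x+h)+G(x-h)\le2(F(x-y)+\|y\|)+\eps\tau$ for all $y$. Thus, $D_\tau G\le\eps\tau$, and $U(x):=G(ax)/a$ is an approximate norm with $D_{\tau/a}U\le\eps\tau/a$.

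(ii) Let $U$ be an approximate norm on $Y$ with $D_\tau U\le\eps\tau$, and $y_0\in Y$ be a unit vector. The function $F(x):=U(Px)+U(\ang{e^*,x}y_0)$ satisfies $F\ge\|\cdot\|$, $F(0)\le2$ and $D_{\tau/2}F\le4\eps(\tau/2)$. By (i), $\tau_X(4\eps)\ge\tau/4$.
\end{proof}

The smoothness scale can be read off from the modulus \eqref{Delta}.

\begin{proposition}[Smoothness scale and modulus of convexity]\label{P4.4}
For all $\eps\in(0,1/32]$,
\[
2\Delta_X(\eps/3)\le\eps\,\tau_X(\eps)\le\Delta_X(32\eps).
\]
\end{proposition}

\begin{proof}
Let $\xi:=\eps/3$, and $|\cdot|$ be an admissible norm with $\delta^*(\xi)>0$. Set $\tau:=2\delta^*(\xi)/\xi$. We have $\delta^*(s)\ge s\tau/2$ for $s\ge\xi$, so \eqref{Lin} gives $\tau\le\xi/2$ and $\varrho(\tau)\le\tau\xi/2$. Let $g(s)$ equal $3/2$ on $[0,1]$, $3/2+(s-1)^2/2$ on $[1,2]$, and $s$ on $[2,+\infty)$. Then $g$ is convex, $g(s)\ge s$, and $g'$ is $1$-Lipschitz with values in $[0,1]$. For $F(x):=g(|x|)$ and $|h|\le\tau$,
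\[
F(x+h)+F(x-h)-2F(x)\le g'(|x|)\big(|x+h|+|x-h|-2|x|\big)+\tau^2.
\]
The first term on the right vanishes if $|x|\le1$, and is at most $2|x|\varrho(\tau/|x|)\le2\varrho(\tau)$ otherwise. As $\|h\|\le\tau/2$ implies $|h|\le\tau$, we get $D_{\tau/2}F\le3\tau\xi/2=\eps\tau/2$. By Lemma~\ref{L4.3}\,(i), $\tau_X(\eps)\ge\tau/3=2\delta^*(\xi)/\eps$. This proves the first inequality.

Now let $U$ be an approximate norm with $D_\tau U\le\eps\tau$, and $\nu$ be the Minkowski functional of $K:=\{x\mid U(x)\le2\}$. Since $\overline\B\subset K\subset2\overline\B$, the norm $2\nu$ is admissible, and it has the same moduli as $\nu$. We have $U(x)=2$ when $\nu(x)=1$. Together with $U(0)\le1$ and convexity, this gives
\begin{equation}\label{P4.4-1}
\nu(z)\le\max\{1,U(z)-1\}\quad\text{for all }z\in X.
\end{equation}
Let $\nu(x)=1$, $\nu(h)\le\tau/8$ and $u^*\in\partial U(x)$. Then $\ang{u^*,x}=\max_Ku^*\ge1$, so $\lambda:=\ang{u^*,h}/\ang{u^*,x}$ satisfies $|\lambda|\le\nu(h)\le1/4$. For $h':=(h-\lambda x)/(1+\lambda)$, we have $\ang{u^*,h'}=0$ and $\|h'\|\le16\nu(h)/3\le\tau$. By \eqref{upper}, $U(x+h')\le2+\eps\tau$, and \eqref{P4.4-1} yields
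\[
\nu(x+h)=(1+\lambda)\nu(x+h')\le(1+\lambda)(1+\eps\tau).
\]
Likewise, $\nu(x-h)\le(1-\lambda)(1+\eps\tau)$. Thus, the norm $\nu$ has $\varrho(\tau/8)\le\eps\tau$. By \eqref{Lin}, it has $\delta^*(32\eps)\ge2\eps\tau-\eps\tau=\eps\tau$.
\end{proof}

Combining this with the theorems of James and Enflo, we get the next statement.

\begin{corollary}\label{C4.5}
Let $\eps\in(0,1/32]$. Then $\tau_X(\eps)>0$ if and only if $X$ is superreflexive.
\end{corollary}

We can now show that Theorem~\ref{T3.3} does not extend to any other space.

\begin{theorem}[Necessity of superreflexivity]\label{T4.6}
If $X$ is not superreflexive, then there are closed sets $\Omega_1,\Omega_2\subset X$ and a sequence with $\|x^k\|\to+\infty$ at which $\{\Omega_1,\Omega_2\}$ is stably stationary but not uniformly separated.
\end{theorem}

\begin{proof}
The hyperplane $Y$ is not superreflexive, so $\tau_Y(1/32)=0$. Let $V_k:Y\to\R_+$ be given by Lemma~\ref{L4.2} with $\eps:=1/32$ and $\tau:=1/k$. Set $x^k:=8ke$, $G_k(x):=\ang{e^*,x-x^k}+V_k(Px)$, and
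\[
\Omega_1:=\bigcup_{k\in\N}\{x\in\overline B_2(x^k)\mid G_k(x)\ge0\},\qquad\Omega_2:=\{x^k\mid k\in\N\}.
\]
Both sets are closed and contain all the points $x^k$. As $G_k$ is $3$-Lipschitz,
\begin{equation}\label{T4.6-1}
d(x^k-\alpha e,\Omega_1)\ge\alpha/3\quad\text{for all }\alpha\in(0,1),\ k\in\N.
\end{equation}

Let $\Omega_i'$ be asymptotic to $\Omega_i$, and pick $x_i^k\in\Omega_i'$ with $x_i^k-x^k\to0$ $(i=1,2)$. Given an $\eps\in(0,1)$, set $\rho:=\eps/2$ and $\alpha:=\eps\rho/2$. Suppose that, along a subsequence, there are $z^k\in\rho\B$ with $x_1^k+z^k\in\Omega_1'$ and $x_2^k+\alpha e+z^k\in\Omega_2'$. The second inclusion forces $z^k\to-\alpha e$, and then the first one contradicts \eqref{T4.6-1}. So, for all large $k$, condition \eqref{empty} holds for the sets $\Omega_i'$ and the points $x_i^k$ with $a_1:=0$, $a_2:=\alpha e$. The pair is stably stationary.

Now let $\eps:=10^{-3}$, $r\in(0,1]$, $k\ge2/r$, $x\in\Omega_1\cap B_\eps(x^k)$ and $x^*\in N^{\eps,r}_{\Omega_1}(x)$. Set $y:=Px\in\overline\B$ and $a:=-\ang{x^*,e}$. Since $x+re\in\Omega_1$, we have $a\ge-\eps$. For $h\in Y$ with $\|h\|\le1/k$, the point $u:=x+h-(V_k(y+h)-V_k(y))e$ satisfies $G_k(u)=G_k(x)$ and $\|u-x\|\le2\|h\|\le r$. Hence, $u\in\Omega_1$, and
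\begin{equation}\label{T4.6-2}
\ang{x^*,h}+a\big(V_k(y+h)-V_k(y)\big)\le2\eps\|h\|.
\end{equation}
If $a>0$, we add these inequalities for $h$ and $-h$ to get $a/(32k)\le aD_{1/k}V_k(y)\le4\eps/k$. In all cases, $|a|\le128\eps$. By \eqref{T4.6-2}, the norm of $x^*$ on $Y$ is at most $130\eps$, and so $\|x^*\|\le128\eps+2\cdot130\eps<0.4$. However, \eqref{sep} with $n=2$ requires $\|x_1^*\|>(1-\eps)/2$. Thus, \eqref{US} fails for all $k\ge2/r$.
\end{proof}

\section{Uniform necessary conditions for minimizing sequences}\label{S5}

We turn to the problem
\begin{equation}\label{P}\tag{$P$}
\text{minimize }f(x)\quad\text{subject to }x\in\Omega,
\end{equation}
where $f:X\to\R$ is Lipschitz and $\Omega$ is closed. According to \cite[Definition~4.5]{CK}, a sequence $\{x^k\}\subset\Omega$ is \emph{firmly $\inf$-stationary} for \eqref{P} with radius $\rho\in(0,+\infty]$ if, for some $\mu_0\in\R$,
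\begin{equation}\label{firm}
\lim_{k\to+\infty}f(x^k)=\limsup_{k\to+\infty}\ \inf_{\Omega\cap B_\rho(x^k)}f=\mu_0.
\end{equation}
The property passes to smaller radii. It holds for minimizing sequences when $\inf_\Omega f$ is finite, and for the sequences minimizing at level $\mu_0$ of \cite[Definition~4.1]{CK}. In Asplund spaces, it implies a fuzzy multiplier rule near $x^k$ \cite[Section~5]{CK}. We are interested in the version of this rule with a radius:
\begin{equation}\label{MR}
0\in\partial^{\eps,r}f(x_1)+N^{\eps,r}_\Omega(x_2)+\eta\B_{X^*}.
\end{equation}

\begin{definition}[Radius of the multiplier rule]\label{D5.1}
For $\eps,\eta>0$, let $R_X(\eps,\eta)$ be the supremum of all $r>0$ with the following property. Whenever $f$ is $1$-Lipschitz, $\Omega$ is closed, and $\{x^k\}$ is firmly $\inf$-stationary for \eqref{P} with radius $1$, there are infinitely many $k$ such that \eqref{MR} holds for some $x_1\in B_1(x^k)$ and $x_2\in\Omega\cap B_1(x^k)$.
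\end{definition}

\begin{theorem}[Optimal radius]\label{T5.2}
Let $X$ be a Banach space, $\dim X\ge2$, and $0<\eps\le\eta\le10^{-4}$. Then
\[
\frac\eta\eps\,\Delta_X(10^{-3}\eps)\le R_X(\eps,\eta)\le\frac\eta\eps\,\Delta_X(10^4\eps).
\]
Moreover, all $r$ exceeding the right-hand side are ruled out by a single problem, in which $\Omega$ is a straight line and every $x^k$ is a global minimizer.
\end{theorem}

\begin{proof}
\emph{Step 1: the lower estimate.}
Set $\xi:=\eps/300$. We show that $R_X(\eps,\eta)\ge\eta\tau_X(\xi)/64$. This suffices, since $\tau_X(\xi)\ge600\Delta_X(\eps/900)/\eps$ by Proposition~\ref{P4.4}. We may assume that $\tau_X(\xi)>0$, and then $X$ is superreflexive by Corollary~\ref{C4.5}.

Take any $\tau\in(0,2]$ and an approximate norm $U$ with $D_\tau U\le\xi\tau$. Set $t:=\eta/32$, $b:=\eta/2$ and $r:=\tau t$. Let $f$, $\Omega$ and $\{x^k\}$ be as in Definition~\ref{D5.1}. By \eqref{firm}, for infinitely many $k$ we have $f\ge f(x^k)-t$ on $\Omega\cap B_1(x^k)$. Fix such a $k$. After a translation, $x^k=0$ and $f(0)=0$. Define
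\[
G(x,y):=f(x)+2tU\Big(\frac{x-y}t\Big)+btU\Big(\frac yt\Big),\qquad x\in X,\ y\in\Omega\cap\B.
\]
Then $G(0,0)\le3t$ and $G(x,y)\ge-t+\|x-y\|+b\|y\|$. Choose a pair with $G(x,y)\le\min\{3t,\inf G+\xi r\}$. It satisfies $\|x-y\|\le4t$ and $\|y\|\le4t/b=1/4$. In particular, $\overline B_r(x)$ and $\overline B_r(y)$ lie in $\B$.

Let $p\in2\partial U((x-y)/t)$ and $q\in b\,\partial U(y/t)$, so that $\|q\|\le b$. For $\|h\|\le r$, inequality \eqref{upper} gives
\begin{align*}
-\xi r&\le G(x+h,y)-G(x,y)\le f(x+h)-f(x)+\ang{p,h}+2\xi r,\\
-\xi r&\le G(x,y+h)-G(x,y)\le\ang{q-p,h}+3\xi r\qquad\text{if }y+h\in\Omega.
\end{align*}
Apply Lemma~\ref{L3.1} with $\sigma:=4\xi$ to $f$ at $x$ with the functional $-p$, and to the indicator function of $\Omega$ at $y$ with the functional $p-q$. As $192\xi\le\eps$, we obtain $x_1\in\B$, $x_2\in\Omega\cap\B$, $x_1^*\in\partial^{\eps,r/2}f(x_1)$ and $x_2^*\in N^{\eps,r/2}_\Omega(x_2)$ with
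\[
\|x_1^*+x_2^*\|\le b+136\xi<\eta.
\]
Hence, $R_X(\eps,\eta)\ge r/2=\eta\tau/64$.

\smallskip
\emph{Step 2: the upper estimate.}
We construct an objective that is too rough to have subgradients with a large radius near the feasible line. Farther from the line, it decreases in the direction of the line too fast for \eqref{MR} to hold.

Let $Y$ and $P$ be as in \eqref{YP}. Set $t:=60\eta$ and $\tau_k:=\tau_Y(50\eps)+1/k\le3$. Let $V_k:Y\to\R_+$ be given by Lemma~\ref{L4.2} with the parameters $50\eps$ and $\tau_k$. The function $W_k(y):=tV_k(y/t)+\|y\|$ is convex and $2$-Lipschitz on $Y$, satisfies $\|y\|\le W_k(y)\le2\|y\|$, and
\begin{equation}\label{T5.2-1}
D_{t\tau_k}W_k(y)\ge50\eps t\tau_k\quad\text{whenever }\|y\|\le t.
\end{equation}
Let $w_k(s):=\max\{4-|s-8k-2|,0\}$ for $s\in\R$, and define
\[
f(x):=-\frac1{20}\sum_{k=1}^\infty w_k(\ang{e^*,x})\min\{W_k(Px),1\},\qquad\Omega:=\R e,\qquad x^k:=8ke.
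\]
The summands are $17$-Lipschitz and are supported by parallel slabs with disjoint interiors. Hence, $f$ is $1$-Lipschitz. It vanishes on $\Omega$, so each $x^k$ is a global minimizer.

Suppose that \eqref{MR} holds for some $r>0$, $x_1\in B_1(x^k)$ and $x_2\in\Omega$. Let $x_1^*$ and $x_2^*$ be the corresponding subgradient and normal. Set $y:=Px_1$ and $m:=\min\{W_k(y),1\}$. Near the point $\ang{e^*,x_1}$, the function $w_k$ exceeds $1$ and has slope $1$, and the other $w_j$ vanish. Thus, $f(x_1+\lambda e)-f(x_1)=-\lambda m/20$ for small $\lambda>0$. Since $\ang{x_2^*,e}\le\eps$, inequality \eqref{rad} yields
\[
-m/20\ge\ang{x_1^*,e}-\eps>-\eta-2\eps\ge-3\eta.
\]
So $m<t<1$, and therefore $\|y\|\le W_k(y)=m<t$.

Assume that $r\ge t\tau_k$, and let $h\in Y$, $\|h\|\le t\tau_k$. Then $W_k(y\pm h)\le8t<1$. Adding inequalities \eqref{rad} for $h$ and $-h$, and using the convexity of $W_k$, we get
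\[
-2\eps t\tau_k\le f(x_1+h)+f(x_1-h)-2f(x_1)\le-\frac{W_k(y+h)+W_k(y-h)-2W_k(y)}{20}.
\]
Hence, $D_{t\tau_k}W_k(y)\le40\eps t\tau_k$, which contradicts \eqref{T5.2-1}. We conclude that $r<t\tau_k$.

If one $r$ serves infinitely many $k$, then, by Lemma~\ref{L4.3}\,(ii), Proposition~\ref{P4.4} and the monotonicity of $\Delta_X(s)/s$,
\[
r\le60\eta\,\tau_Y(50\eps)\le240\eta\,\tau_X(200\eps)\le\frac{6\eta}{5\eps}\Delta_X(6400\eps)\le\frac\eta\eps\Delta_X(10^4\eps).\qedhere
\]
\end{proof}

\begin{remark}\label{R5.3}
\begin{enumerate}
\item The normalizations in Definition~\ref{D5.1} are not restrictive. Let $f$ be $L$-Lipschitz and \eqref{firm} hold with a finite $\rho$. Passing to $f(\rho\,\cdot)/(L\rho)$ and $\Omega/\rho$, we see that, for any positive $r<R_X(\eps,\eta)$ and infinitely many $k$, the rule \eqref{MR} holds in $B_\rho(x^k)$ with the parameters $L\eps$, $\rho r$ and $L\eta$.
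\item Step~2 and the proof of Theorem~\ref{T4.6} use only inequality \eqref{rad}. Both negative results remain true if the dual vectors are not required to be Fr\'echet subgradients or normals.
\end{enumerate}
\end{remark}

\begin{corollary}[Uniform sequential necessary conditions]\label{C5.4}
For a Banach space $X$, the following are equivalent:
\begin{enumerate}
\item $X$ is superreflexive;
\item for every Lipschitz $f$, closed $\Omega$, firmly $\inf$-stationary sequence $\{x^k\}$ and $\eps>0$, there are an $r>0$ and infinitely many $k$ such that \eqref{MR} holds with $\eta:=\eps$ for some $x_1\in B_\eps(x^k)$ and $x_2\in\Omega\cap B_\eps(x^k)$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $X$ is superreflexive, Step~1 shows that $R_X(\eps,\eps)>0$ for all small $\eps$. (If $X=\R$, use there $U(x):=\sqrt{1+x^2}$ and $\tau:=\xi$.) Assertion (ii) follows from Remark~\ref{R5.3}\,(i) with $\rho\le\eps$. If $X$ is not superreflexive, then $\Delta_X(1)=0$, and the problem from Step~2 violates (ii) with $\eps:=10^{-4}$.
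\end{proof}

\begin{corollary}[Hilbert and $L_p$ spaces]\label{C5.5}
Let $0<\eps\le\eta\le10^{-4}$.
\begin{enumerate}
\item If $X$ is a Hilbert space and $\dim X\ge2$, then $R_X(\eps,\eta)$ lies between two absolute positive multiples of $\eta\eps$.
\item If $X$ is an infinite-dimensional $L_p$ space, $1<p<+\infty$, then $R_X(\eps,\eta)$ lies between two positive multiples, depending only on $p$, of $\eta\eps^{\max\{1,1/(p-1)\}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $q:=p/(p-1)$. The standard norms satisfy $\delta^*(\eps)\ge\eps^2/8$ and $\delta^*(\eps)\ge c_p\eps^{\max\{2,q\}}$ with some $c_p>0$, respectively \cite[Section~1.e]{LT}. By \eqref{Lin}, $\Delta_X(\eps)\le\eps^2/4$. In view of Theorem~\ref{T5.2} and Proposition~\ref{P4.4}, it remains to check that $\tau_X(\eps)\le4\eps^{q-1}$ in case (ii) for all $\eps\in(0,1)$.

Let $U$ be an approximate norm with $D_\tau U\le\eps\tau$. Set $m:=\lfloor\eps^{-q}\rfloor$, and take disjointly supported unit vectors $e_1,\ldots,e_m$. Choosing the signs one after another, we can ensure that
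\[
\tau m^{1/p}\le U\Big(\tau\sum_{i=1}^m\pm e_i\Big)\le1+m\eps\tau/2.
\]
Since $m\eps\le m^{1/p}$, we get $\tau\le2m^{-1/p}\le4\eps^{q-1}$.
\end{proof}

The uniform conditions are more selective than those of \cite{CK} already on the real line.

\begin{example}[Spurious stationary sequence]
Let $X=\Omega:=\R$ and $f(x):=\sin x+\cos(x^2)/(1+|x|)$. This function is Lipschitz, and $f'(x)=\cos x-2\sin(x^2)+o(1)$ as $x\to+\infty$. Hence, there are points $x^k$ with $f'(x^k)=0$ and $x^k-2\pi k\to0$. They satisfy the multiplier rule of \cite{CK} with zero error. Now let $\eps:=1/10$, $r\in(0,\eps]$, $x_1\in B_\eps(x^k)$ and $x_1^*\in\partial^{\eps,r}f(x_1)$. By \eqref{rad} with $h:=-r$, for all large $k$,
\[
x_1^*\ge\frac{f(x_1)-f(x_1-r)}r-\eps\ge\cos(3\eps)-2\eps>\frac12.
\]
As $N^{\eps,r}_\Omega(x)=\{0\}$ for all $x$, the condition in Corollary~\ref{C5.4}\,(ii) fails. It thus detects that $\{x^k\}$ is not firmly $\inf$-stationary.
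\end{example}

\section{Conclusions}\label{S6}

Along an unbounded sequence, it matters on how large a ball a normal describes a set. Generalized separation with a common radius characterizes the stationarity that survives perturbations vanishing at infinity. Superreflexive spaces play the same role for this criterion as Asplund spaces do for the conventional extremal principle. For minimizing sequences of Lipschitz problems, the best common radius is determined, at each tolerance separately, by the modulus of convexity of the dual space.

The following topics are left open:
\begin{itemize}
\item a dual description of stable stationarity in spaces that are not superreflexive;
\item the optimal radius in the presence of several constraints, and its dependence on their number;
\item qualification conditions under which Corollary~\ref{C5.4} extends to lower semicontinuous objectives.
\end{itemize}

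\end{document}
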